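\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Pb}[1]{\mathrm{P}\!\left[#1\right]}

\title{The Gumbel Limit for Multiple Largest Roots:\\ A Short Proof by Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The maximum of $m$ independent greatest root statistics is the union-intersection statistic for a batch of multivariate tests. Ch\'etelat, Narayanan and Wells showed that in dimension $p$ it is asymptotically Gumbel when $m\to\infty$ and $m=O(p^{2/3})$. Their proof rests on Johnstone's rate of convergence to the Tracy-Widom law and on expansions of a Painlev\'e transcendent. We give a short proof that needs neither. The probability that some root exceeds a high level is replaced by the probability that an odd number of roots do. The latter is an integral of a single Jacobi polynomial, and its normalizing constant can be found by counting zeros. The proof treats even and odd $p$ alike and allows $\log m=o(p^{2/5})$.

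\medskip
\noindent AMS subject classifications: 60G70, 62E20, 62H15, 60B20.

\noindent Key words and phrases: Airy function, greatest root statistic, Gumbel distribution, Jacobi polynomial, Tracy-Widom law, union-intersection test.
\end{abstract}

\section{Introduction}\label{Intro}

Let $B\sim W_p(\Sigma,n_1)$ and $A\sim W_p(\Sigma,n_2)$ be independent real Wishart matrices, with $n_1$ hypothesis and $n_2$ error degrees of freedom. The largest eigenvalue $\theta_p$ of $(A+B)^{-1}B$ is the \emph{greatest root statistic}, used in MANOVA, in canonical correlation analysis and in comparing covariance matrices (see \citet{Muirhead}). When $m$ independent problems of this kind are tested together, the union-intersection principle leads to the maximum of $m$ independent copies $\theta_{p,1},\dots,\theta_{p,m}$. \citet{CNW} proved that this maximum has a Gumbel limit as $p$ and $m$ grow. Earlier, \citet{NW} had placed the unitary Tracy-Widom law in the Gumbel domain of attraction.

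The proof of \citet{CNW}, the only one we know of, has two parts. The first verifies von Mises' condition for the orthogonal Tracy-Widom law $F_1$ from Painlev\'e expansions, and estimates the norming constants through the Lambert function. The second replaces each root by a Tracy-Widom variable, using the main theorem of \citet{Johnstone}. That theorem says that, for the constants $\mu,\sigma$ in \eqref{musigma} below,
\begin{equation}\label{rate}
\big|\Pb{\logit\theta_p\le\mu+\sigma s}-F_1(s)\big|\le Cp^{-2/3}e^{-s/2},\qquad s\ge0,
\end{equation}
provided that $p$ is even, $\lim\min(p,n_1)/(n_1+n_2)>0$ and $\lim p/n_2<1$. Most of the depth lies in \eqref{rate}. It comes from a paper of nearly eighty pages, by way of Fredholm determinants, Liouville-Green asymptotics and operator estimates for the unitary and orthogonal kernels.

A maximum of many copies depends only on the far right tail, and there a direct argument is available. Two roots seldom exceed a high level together, so the tail is close to the probability that an \emph{odd} number of roots exceed the level. This probability is a constant times an integral of one Jacobi polynomial, whose differential equation is nearly Airy's. It also equals $1/2$ somewhere between any two zeros of the polynomial, and that determines the constant. We use neither \eqref{rate} nor the convergence of the greatest root to $F_1$. The facts we quote are the joint density of the roots, the FKG inequality, Jacobi's differential equation and textbook properties of the Airy function.

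Several ingredients have appeared before. The probability of an odd count is the expected Euler characteristic of \citet{KT}. The work closest to ours in method is \citet{Kuriki}, who finds its Airy limit at a fixed scaled level from explicit normalizing constants and Johnstone's asymptotics for Jacobi polynomials. The identification of the polynomial is due to \citet{Aomoto}. We rederive it with two devices from the theory of skew-orthogonal polynomials, antisymmetry and integration by parts (see \citet{Eynard} and \citet{AFNM}). Comparing the Jacobi and Airy equations at the turning point is the idea behind the constants of \citet{Johnstone}. The positive dependence of the roots was proved by \citet{DH}, and the conditioning argument of Lemma~\ref{one} is used for general $\beta$-ensembles by \citet[Section 2.3]{LZ}. That lemma also follows from the representation of the count as a sum of independent Bernoulli variables in \citet{Nik}. The step we have not seen elsewhere is the use of zeros to fix the constant.

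\section{Tracy-Widom Distribution}\label{TW}

We first recall the Airy function \citep[Chapter 9]{NIST}. It solves $\Ai''(s)=s\Ai(s)$, is positive and decreasing on $[0,\infty)$, and changes sign infinitely often as $s\to-\infty$. Its integral satisfies
\begin{equation}\label{mass}
I(s):=\int_s^\infty\Ai(u)\,du\longrightarrow1\qquad\text{as }s\to-\infty.
\end{equation}
As $s\to+\infty$ we have $\Ai'(s)\to0$ and, for fixed $j\ge0$,
\begin{equation}\label{airy}
\Ai(s)\sim\frac{e^{-\frac23s^{3/2}}}{2\sqrt\pi\,s^{1/4}},\qquad
\int_s^\infty u^j\Ai(u)\,du\sim s^{j-1/2}\Ai(s).
\end{equation}
The second relation follows from the first by l'H\^opital's rule.

The distribution function of \citet{TW} is
\[
F_1(s)=\exp\Big(-\frac12\int_s^\infty\big[q(u)+(u-s)q^2(u)\big]\,du\Big),
\]
where $q$ solves $q''=sq+2q^3$ with $q\sim\Ai$ at $+\infty$. We need only this boundary condition. It gives, as $s\to+\infty$,
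\begin{equation}\label{twtail}
F_1'(s)=\frac{F_1(s)}2\Big[q(s)+\int_s^\infty q^2(u)\,du\Big]\sim\frac12\Ai(s),
\qquad 1-F_1(s)\sim\frac12I(s).
\end{equation}

\section{Main Result}\label{Main}

The integers $n_1\ge p$, $n_2>p$ and $m$ depend on $p$, and limits are taken as $p\to\infty$. Put $\kappa=n_1+n_2-1$ and define $\gamma,\phi\in(0,\pi)$ by $\sin^2(\gamma/2)=(p-\frac12)/\kappa$ and $\sin^2(\phi/2)=(n_1-\frac12)/\kappa$. Let
\begin{equation}\label{musigma}
\mu=2\log\tan\frac{\phi+\gamma}2,\qquad
\sigma^3=\frac{16}{\kappa^2\sin^2(\phi+\gamma)\sin\phi\sin\gamma}.
\end{equation}
With $\logit x=\log(x/(1-x))$, set
\[
X^p_k=\frac{\logit\theta_{p,k}-\mu}{\sigma},\qquad
b_m=F_1^{-1}\Big(1-\frac1m\Big),\qquad a_m=\frac1{mF_1'(b_m)}.
\]

\begin{thm}\label{main}
Suppose that $\liminf p/(n_1+n_2)>0$, that $m\to\infty$, and that $\log m=o\big((n_2-p)^{2/5}\big)$. Then
\[
Y^p=\frac{\max_{1\le k\le m}X^p_k-b_m}{a_m}\xrightarrow[p\to\infty]{\mathcal D}\mathrm{Gumbel}(0,1).
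\]
\end{thm}

Theorem 1 of \citet{CNW} is contained in the case $m=O(p^{2/3})$, $\lim p/n_2<1$. The last condition is invoked in their proof, although it is missing from their statement. Section~\ref{Disc} shows that the conclusion can fail if nothing is assumed about $n_2-p$. Our labels $n_1,n_2$ are those of their constants and their proof; their introduction interchanges the two.

The proof uses two exact lemmas about the roots and two asymptotic ones. Let $p\ge2$ and write
\[
d_1=n_1-p,\qquad d_2=n_2-p,\qquad w(x)=x^{(d_1-1)/2}(1-x)^{(d_2-1)/2}.
\]
Let $f_k$ be the probability density on $(0,1)^k$ proportional to $\prod_iw(u_i)\prod_{i<j}(u_i-u_j)_+$. The eigenvalues $\lambda_1>\dots>\lambda_p$ of $(A+B)^{-1}B$ have density $f_p$ \citep[p.~112]{Muirhead}. Define
\[
U(x)=\Pb{\lambda_1>x},\qquad
\Pi(x)=\Pb{\text{an odd number of the }\lambda_i\text{ exceed }x}.
\]

\begin{lem}\label{one}
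We have $U(1-U)\le\Pi\le U$ on $[0,1]$.
\end{lem}

\begin{proof}
The FKG inequality \citep{KR} states that bounded, coordinatewise nondecreasing functions have nonnegative covariance under any density with $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$. Every factor of $f_{p-1}$ satisfies this condition. For $(u_i-u_j)_+$ it amounts to
\[
(a-b)(a'-b')-(a-b')(a'-b)=(a-a')(b-b')\ge0\qquad(a\ge a'>b\ge b').
\]
Let $\rho$ be the probability of $\{u_1>x\}$ under $f_{p-1}$. Given $\lambda_1=t$, the other roots have density $f_{p-1}$ reweighted by the nonincreasing function $\prod_j(t-u_j)_+$. Given $\lambda_p=t$, the reweighting is by the nondecreasing function $\prod_j(u_j-t)_+$. Hence
\[
\Pb{\lambda_2>x\mid\lambda_1}\le\rho\le\Pb{\lambda_1>x\mid\lambda_p}.
\]
It follows that $\Pb{\lambda_2>x}\le\rho\,U(x)\le U(x)^2$. So exactly one root exceeds $x$ with probability at least $U(x)-U(x)^2$. The bound $\Pi\le U$ is clear.
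\end{proof}

\begin{lem}\label{parity}
We have $\Pi(x)=\int_x^1w(t)Q(t)\,dt$, where $Q$ is a nonzero multiple of the Jacobi polynomial of degree $p-1$ for the weight $x^{d_1}(1-x)^{d_2}$ on $(0,1)$. Between any two zeros of $Q$ there is a point at which $\Pi=1/2$.
\end{lem}

\begin{proof}
Start from $\Pi(x)=\sum_i(-1)^{i-1}\Pb{\lambda_i>x}$. In the $i$th term, write $t$ for $\lambda_i$ and $u_1>\dots>u_{p-1}$ for the other roots. The sign $(-1)^{i-1}$ turns $\prod_j|t-u_j|$ into $\prod_j(t-u_j)$, and the sum over $i$ removes the constraint on the position of $t$ among the $u_j$. This gives the formula for $\Pi$, with $Q(t)$ a positive multiple of $\int\prod_j(t-u_j)f_{p-1}(u)\,du$, a polynomial of degree $p-1$.

Let $G(x)=1-2\Pi(x)=\mathrm E\prod_i\sgn(x-\lambda_i)$, so that $G'=2wQ$. We claim that
\begin{equation}\label{orth}
\int_0^1x^jG(x)w(x)\,dx=0,\qquad 0\le j\le p-1.
\end{equation}
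With $\Delta$ denoting the Vandermonde product $\prod_{i<l}(u_i-u_l)$, the integral is a multiple of
\[
\int_{(0,1)^{p+1}}u_0^j\,\Delta(u_1,\dots,u_p)\,\sgn\Delta(u_0,\dots,u_p)\prod_{i=0}^pw(u_i)\,du_i.
\]
Each monomial of $\Delta(u_1,\dots,u_p)$ contains some $u_i$ to the power exactly $j$. Exchanging that $u_i$ with $u_0$ reverses the sign of the monomial's contribution, which proves \eqref{orth}.

Let $R$ be a polynomial of degree at most $p-2$. Then $H=x(1-x)wR$ vanishes at $0$ and $1$, and $H'/w$ is a polynomial of degree at most $p-1$. By \eqref{orth},
\[
0=\int_0^1GH'=-\int_0^1G'H=-2\int_0^1Q(x)R(x)\,x^{d_1}(1-x)^{d_2}\,dx,
\]
which identifies $Q$.

Finally, $G$ has at least $p$ zeros in $(0,1)$. Otherwise its product with the polynomial having a simple zero at each sign change of $G$ would have constant sign, contrary to \eqref{orth}. By Rolle's theorem each of the $p-1$ gaps between $p$ zeros of $G$ contains a zero of $Q$, and $Q$ has no others. So the zeros of $Q$ are separated by zeros of $G$.
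\end{proof}

From now on the hypotheses of Theorem~\ref{main} are in force, $p$ is large, and $C$ denotes constants independent of $p$ and $s$. Note that $d_2\to\infty$. Define $x=x(s)$ by $\logit x=\mu+\sigma s$, so that $dx/ds=\sigma x(1-x)$. Put $x_\pm=\sin^2((\phi\pm\gamma)/2)$, so that $x(0)=x_+$, and let
\[
\psi(s)=x^{d_1/2}(1-x)^{d_2/2}Q(x),\qquad
r(s)=\Big(\frac{x(1-x)}{x_+(1-x_+)}\Big)^{1/2}.
\]
Since $r(0)=1$ and $(\log r)'=\sigma(\frac12-x)$, we have $|\log r(s)|\le\sigma|s|$.

\begin{lem}\label{ode}
We have $\sigma\le Cd_2^{-2/3}$ and $\psi''=V\psi$, where $V>0$ on $[0,\infty)$ and $V\ge1/2$ on $[1,\infty)$. For $s\ge-1/\sigma$,
\[
|V(s)-s|\le C\sigma(1+s^2)\qquad\text{and}\qquad r(s)\le C.
\]
\end{lem}

\begin{proof}
Jacobi's equation \citep[Theorem 4.2.1]{Szego}, transferred to $(0,1)$, is
\[
x(1-x)Q''+\big[d_1+1-(d_1+d_2+2)x\big]Q'+(p-1)(p+d_1+d_2)Q=0.
\]
As $\kappa=2p-1+d_1+d_2$, substitution gives $\psi''=V\psi$ with $V=h+\frac14\sigma^2x(1-x)$ and
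\[
h(s)=\frac{\sigma^2}4\big[d_1^2(1-x)+d_2^2x-\kappa^2x(1-x)\big]
=\frac{\sigma^2\kappa^2}4(x-x_+)(x-x_-).
\]
To check the factorization, compare the two quadratics at $x=0$ and $x=1$, using
\begin{equation}\label{ends}
\sqrt{x_+x_-}=\frac{\cos\gamma-\cos\phi}2=\frac{d_1}\kappa,\qquad
\sqrt{(1-x_+)(1-x_-)}=\frac{\cos\gamma+\cos\phi}2=\frac{d_2}\kappa.
\end{equation}
Since $x_+-x_-=\sin\phi\sin\gamma$, the definitions \eqref{musigma} give
\begin{equation}\label{turn}
h(0)=0,\qquad h'(0)=\tfrac14\sigma^3\kappa^2(x_+-x_-)\,x_+(1-x_+)=1.
\end{equation}

By \eqref{ends}, $\gamma\le\phi<\pi-\gamma$. Hence $x_+-x_-\ge\sin^2\gamma\ge(p-\frac12)/\kappa$ is bounded away from zero, and so are $x_+$ and $1-x_-$, which are at least as large. Now \eqref{ends} and \eqref{turn} give $\sigma^3d_2^2\le C$. Also $r^2\le1/x_+$ on $[0,\infty)$ and $r\le e$ on $[-1/\sigma,0]$. Differentiating $h$ twice and using \eqref{turn},
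\[
|h''|\le\sigma^4\kappa^2x(1-x)=\frac{4\sigma r^2}{x_+-x_-}\le C\sigma\qquad(s\ge-1/\sigma).
\]
Taylor's theorem yields the bound on $V(s)-s$. The lower bounds on $V$ hold because $h$ increases on $[0,\infty)$ and $h(1)\to1$.
\end{proof}

\begin{lem}\label{tail}
If $s_p\to\infty$ and $\sigma s_p^{5/2}\to0$, then $\Pi(x(s_p))\sim\frac12I(s_p)$. Moreover $\Pi$ decreases on $[x_+,1]$.
\end{lem}

\begin{proof}
Both $\psi$ and $\psi'$ vanish at $+\infty$, and $(\psi\psi')'=\psi'^2+V\psi^2>0$ on $[0,\infty)$. So $\psi\psi'<0$ there. Multiply $\psi$ by a constant to make $\psi(0)=\Ai(0)$; it is then positive, decreasing and convex on $[0,\infty)$. By Lemma~\ref{parity} and a change of variable,
\[
\Pi(x(s))=c_pJ(s),\qquad J(s)=\int_s^\infty r(u)\psi(u)\,du,
\]
for some $c_p>0$. This shows the monotonicity. We compare $J$ with $I$, and then show that $c_p\to1/2$.

The Wronskian $\psi'\Ai-\psi\Ai'$ has derivative $(V-s)\psi\Ai$ and vanishes at $+\infty$. Since $\psi$ decreases, Lemma~\ref{ode} and \eqref{airy} give, for $s\ge0$,
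\begin{equation}\label{wronski}
\Big|\frac{\psi'(s)}{\psi(s)}-\frac{\Ai'(s)}{\Ai(s)}\Big|
\le\int_s^\infty|V(u)-u|\,\frac{\Ai(u)}{\Ai(s)}\,du\le C\sigma(1+s)^{3/2}.
\end{equation}
Integrating from $0$, we find that $r\psi/\Ai\to1$ uniformly on $[0,2s_p]$. Beyond $2s_p$ we have $r\psi\le C\psi''$, so by convexity and \eqref{airy},
\[
J(2s_p)\le C|\psi'(2s_p)|\le C\psi(2s_p-1)\le C\Ai(2s_p-1)=o(I(s_p)).
\]
Also $I(2s_p)=o(I(s_p))$. Therefore $J(s_p)\sim I(s_p)$ and $J(0)\to I(0)$.

At $s=0$, \eqref{wronski} gives $\psi'(0)\to\Ai'(0)$. Solutions of a linear differential equation depend continuously on its coefficients and initial values. Hence $\psi\to\Ai$, and so $J\to I$, uniformly on compact subsets of $(-\infty,0]$.

Given $\varepsilon>0$, use \eqref{mass} to choose a compact interval $K\subset(-\infty,0]$ on which $|I-1|\le\varepsilon$ and inside which $\Ai$ changes sign twice. For large $p$ the function $\psi$ has two zeros in $K$. By Lemma~\ref{parity} there is a $z_p\in K$ with $c_pJ(z_p)=1/2$, so that
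\[
\Big|\frac1{2c_p}-1\Big|=|J(z_p)-1|\le\varepsilon+o(1).
\]
As $\varepsilon$ is arbitrary, $c_p\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $y\in\mathbb R$ and put $s_p=b_m+a_my$. Since $b_m\to\infty$, \eqref{airy} and \eqref{twtail} give
\[
\frac1m\sim\frac12I(b_m),\qquad \log m\sim\frac23b_m^{3/2},\qquad
a_m=\frac{1-F_1(b_m)}{F_1'(b_m)}\sim b_m^{-1/2}.
\]
Thus $s_p\sim b_m$, and $\frac23(s_p^{3/2}-b_m^{3/2})\to y$ by the mean value theorem. By \eqref{airy},
\begin{equation}\label{level}
\frac m2I(s_p)\sim\frac{I(s_p)}{I(b_m)}\longrightarrow e^{-y}.
\end{equation}

Lemma~\ref{tail} applies, because $\sigma s_p^{5/2}\le Cd_2^{-2/3}(\log m)^{5/3}\to0$. Writing $\xi=x(s_p)$, we obtain $m\Pi(\xi)\to e^{-y}$, and $\Pi<1/4$ on $[\xi,1]$ for large $p$. By Lemma~\ref{one}, the continuous function $U$ omits the value $1/2$ on that interval. As $U(1)=0$, it follows that $U(\xi)<1/2$. Lemma~\ref{one} now gives first $U(\xi)\le2\Pi(\xi)\to0$ and then $U(\xi)\sim\Pi(\xi)$. By independence,
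\[
\Pb{Y^p\le y}=\big(1-U(\xi)\big)^m\longrightarrow\exp(-e^{-y}).\qedhere
\]
\end{proof}

\subsection{Approximate $\alpha$ level test}

Consider $m$ independent testing problems whose statistics have the law of $\theta_p$ under the global null hypothesis. The test of \citet{CNW} rejects when
\[
\max_{1\le k\le m}\logit\theta_{p,k}>\mu+\sigma b_m-\sigma a_m\log\big(-\log(1-\alpha)\big).
\]
This is the event that $Y^p$ exceeds the upper $\alpha$ point of the Gumbel law, so the level tends to $\alpha$ under the hypotheses of Theorem~\ref{main}. When $\lim p/n_2<1$, the number of tests may therefore grow like any power of $p$.

\section{Discussion}\label{Disc}

The two parts of the original proof have been replaced separately. The lines leading to \eqref{twtail} and \eqref{level} replace von Mises' condition, the Painlev\'e expansions and the Lambert function. For even $p$ in the original regime, a reader who grants \eqref{rate} needs nothing more, since $m\,\Pb{X^p_1>s_p}$ then differs from $m(1-F_1(s_p))$ by $O(e^{-s_p/2})$. Lemmas~\ref{one}--\ref{tail} replace \eqref{rate} itself. They can be short because they concern only levels $s_p\to\infty$, and they do not yield the Tracy-Widom limit at a fixed level. Their error is relative rather than absolute, which accounts for the larger range of $m$. When $\lim p/n_2<1$ they reach $s_p=o(p^{4/15})$, the range found for unitary ensembles by \citet{EKS}.

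Some hypothesis on $n_2-p$ is necessary. If $n_2=p$, then $\mu$ is infinite. If $n_1=p$ and $n_2=p+1$, then $f_p$ is homogeneous and $\Pb{\theta_p\le x}=x^{p^2/2}$, so that $\max_k\logit\theta_{p,k}=\log(mp^2)+O_{\mathrm P}(1)$. In this case $\mu=\log(4p^2-1)$ and $\sigma^3\to4$. Thus $\max_kX^p_k=\sigma^{-1}\log m+O_{\mathrm P}(1)$, whereas $b_m$ has order $(\log m)^{2/3}$. It follows that $Y^p\to\infty$ in probability whenever $m\to\infty$.

The restriction $n_1\ge p$, on the other hand, is only a convenience. The law of $\theta_p$ is unchanged when $(p,n_1,n_2)$ is replaced by $(n_1,p,n_1+n_2-p)$ \citep[equation (2)]{Johnstone}, and this substitution preserves $\kappa$ and $n_2-p$. So Theorem~\ref{main} also holds for $n_1<p$, with $\min(p,n_1)/(n_1+n_2)$ in place of $p/(n_1+n_2)$.

\end{document}
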